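# Sharp bounds for the peak gain of dissipative Hamiltonian differential-algebraic systems with a given stability radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the structured stability radii of Benner, Mehrmann, Prajapati and Sharma can be turned into bounds on the state of a forced dissipative Hamiltonian differential-algebraic system. Consider systems of order at most $n$, where $n\ge 6$, with coefficients of spectral norm at most one. Suppose that the distance to instability under all structure-preserving perturbations is at least $d\in(0,1]$. Then the worst ratio of peak state to peak forcing, in the Euclidean norm, is $d^{-2}n^{\alpha(d)}$ up to absolute constants. The exponent is explicit and decreases from $1$ to $3/4$. If the leading coefficient is not perturbed, we obtain upper and lower exponents that are both $1-d^2/\pi+O(d^3)$ as $d\to0$. For the radii defined by negative semidefinite perturbations, no bound exists for any $d<1$.

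**MSC classification:** 93D09, 93D25, 15A60, 34A09

## 1 Introduction

This paper concerns forced linear *dissipative Hamiltonian differential-algebraic equation (dHDAE)* systems

$$E\dot x=(J-R)x+f,\qquad E=E^*\ge0,\quad J=-J^*,\quad R=R^*\ge 0, \tag{1}$$

with constant $E,J,R\in\mathbb C^{n,n}$. Following [1], we call (1) *robustly asymptotically stable* if the pencil $\lambda E-(J-R)$ is regular, has index at most one, and has no finite eigenvalue with nonnegative real part.

Benner, Mehrmann, Prajapati and Sharma [1] give formulas and bounds for the smallest structure-preserving perturbation that destroys this property. They consider four perturbation sets and continue the work in [2, 9, 10]. Their radii certify a qualitative property of the pencil. Their circuit and acoustics models, however, are driven by sources, and one would like the certificate to bound the response as well. We determine how far it can be strengthened in this direction.

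**Definition 1.** The *peak gain* $\gamma(E,J,R)$ of a robustly asymptotically stable system (1) is the smallest $\gamma$ such that
$$\sup_{t\ge0}\|x(t)\|\le\gamma\,\sup_{t\ge0}\|f(t)\|$$
whenever $f$ is bounded and continuous and $Ex(0)=0$. The system is *normalized* if $\|E\|,\|J\|,\|R\|\le1$.

Any system can be normalized by dividing (1) by a constant. The following example shows that the order must enter a bound for $\gamma$.

**Example 2.** Let $J=0$ and $R=I$. For $E=0$ the gain is $1$. For $E=\operatorname{diag}(\tau^n,\dots,\tau^2,\tau)$ with small $\tau>0$, one can drive the components close to $1$ one after another, starting with the slowest. The gain therefore tends to $\sqrt n$ as $\tau\to0$.

The classical estimate through Hankel singular values [4, 7] bounds $\gamma$ by $2n+1$ times the $H^\infty$ norm. With Lemma 4 below, this gives $\gamma=O(n/d^2)$ for normalized systems with structured radius at least $d$. We show that, when all three coefficients may be perturbed, the true worst case is $d^{-2}n^{\alpha(d)}$ up to absolute constants, for all $n\ge6$ and $0<d\le 1$. Here

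$$\alpha(d)=1-\frac1\pi\arctan\varepsilon(d),\qquad
\varepsilon(d)=\begin{cases}2d^2\sqrt{1-d^2},&0<d\le 1/\sqrt2,\\ d,&1/\sqrt2\le d\le1.\end{cases} \tag{2}$$

Thus a fixed positive radius always makes the growth in $n$ sublinear, but even the largest possible radius permits growth like $n^{3/4}$.

Sublinear powers of the dimension are known in related problems. They occur for conditional bases and in the Kreiss matrix theorem [8, 11, 12], and in Feischl's bounds for $LU$ factors [6]. The power-type symbol in our lower bound is borrowed from the conditional basis constructions in [11, 12]. We are not aware of earlier sharp bounds for the peak gain in terms of a structured stability radius.

Section 2 collects the facts that we need about the radii and the gain. Section 3 proves the main result. Section 4 treats the other three perturbation sets of [1]. Section 5 gives an example, and Section 6 lists the remaining questions.

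## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a square matrix $T$, we set $\Re T=(T+T^*)/2$ and $\Im T=(T-T^*)/(2i)$, and $W(T)$ is the numerical range. For $0<\theta<\pi/2$, let $\mathcal C_\theta$ be the closed sector $|\arg z|\le\theta$. Throughout,
$$A=R-J,\qquad G(\lambda)=(\lambda E+A)^{-1},\qquad a(\varepsilon)=1-\tfrac1\pi\arctan\varepsilon .$$
Note that $\alpha(d)=a(\varepsilon(d))\ge 3/4$ and $d^2\le\varepsilon(d)\le2d^2$.

### 2.1 Structured distances

As in [1], a perturbation has size $(\|\Delta_E\|^2+\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$. The four perturbation sets are as follows.

- $\mathcal S_i(E,J,R)$ contains all complex perturbations that preserve the conditions in (1).
- $\mathcal S_d(E,J,R)$ is its subset with $\Delta_E\le0$ and $\Delta_R\le0$.
- $\mathcal S_i(J,R)$ and $\mathcal S_d(J,R)$ are the corresponding subsets with $\Delta_E=0$.

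The radius $d_{inst}$ is the infimal size of a perturbation in the chosen set that destroys robust asymptotic stability. It is the minimum of the three distances in [1, Definition 14]. A normalized system has $d^{\mathcal S_i}_{inst}(E,J,R)\le1$, as one sees by taking $\Delta_R=-R$ and $\Delta_E=\eta I$ with $\eta\downarrow0$.

For each of the four sets $\mathbb S$, define
$$\Gamma^{\mathbb S}(n,d)=\sup\{\gamma(E,J,R):\ \text{(1) is normalized, has order at most } n,\ \text{and } d^{\mathbb S}_{inst}\ge d\}.$$
We also use, for real $\omega,s,c$,
$$\vartheta(\omega)=\sigma_{\min}\begin{bmatrix}R\\ i\omega E-J\end{bmatrix},\qquad
\ell=\min_{s^2+c^2=1}\sigma_{\min}\begin{bmatrix}R\\ isE-cJ\end{bmatrix}.$$

The next lemma contains variants of results in [1, Sections 3 and 4] and [10]. We prove the versions that we need.

**Lemma 3.** *Consider a system (1).*

a) *If it is not robustly asymptotically stable, then $Rx=0$ and $(isE-cJ)x=0$ for some unit vector $x$ and some real $s,c$ with $s^2+c^2=1$.*

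b) $\ell\le d^{\mathcal S_i}_{inst}(E,J,R)\le\sqrt{\lambda_{\min}(E^2+R^2)}$.

c) $d^{\mathcal S_i}_{inst}(E,J,R)\le d^{\mathcal S_i}_{inst}(J,R)\le\inf_\omega\vartheta(\omega)$, *and the last inequality is an equality if $E>0$.*

*Proof.* a) Suppose that $(\lambda E+A)x=0$ with $\Re\lambda\ge0$ and $\|x\|=1$. Multiplying by $x^*$ and taking real parts gives $Rx=0$, and either $\lambda\in i\mathbb R$ or $Ex=0$. Both cases give the assertion.

In the remaining case the pencil is regular of index greater than one. Then the compression of $A$ to $\ker E$ is singular [10, Lemma 3]. Hence $\ker E\cap\ker R\ne\{0\}$, and we take $(s,c)=(1,0)$.

b), c) The lower bounds follow by applying a) to the perturbed system and using the Cauchy–Schwarz inequality. If $E>0$ is not perturbed, then $c\ne0$. The first inequality in c) follows from the inclusion of the perturbation sets.

For the upper bounds, let $\|x\|=1$, $Y\ge0$ and $\rho=\|Yx\|>0$. Put $B=Y+\rho I$ and
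$$\tilde Y=B-\frac{Bxx^*B}{x^*Bx}.$$
Then $\tilde Y\ge0$ and $\tilde Yx=0$. Since $\|Bx\|^2=2\rho\,x^*Bx$, the difference $\tilde Y-Y$ is $\rho$ times a Householder reflection, so its norm is $\|Yx\|$. If $Yx=0$, take $\tilde Y=Y$.

For c), replace $R$ by $\tilde R$. Choose a skew-Hermitian $\Delta_J$ with $\Delta_Jx=(i\omega E-J)x$ and $\|\Delta_J\|=\|(i\omega E-J)x\|$, which exists by [1, Theorem 16]. The perturbed pencil annihilates $x$ at $\lambda=i\omega$.

For b), let $\tilde J=J+i\eta I$ and $y=\tilde Jx$. For small $\eta>0$, the number $y^*x$ is nonzero and purely imaginary. The pencil of $(\tilde E+\eta yy^*,\tilde J,\tilde R)$ annihilates $x$ at $\lambda=1/(\eta y^*x)$. Let $\eta\to0$ and minimize over $x$. ∎

**Lemma 4.** *A normalized, robustly asymptotically stable system satisfies $\|G(i\omega)\|\le1+\vartheta(\omega)^{-2}$. In particular, if either $\mathcal S_i$ radius is at least $d$, then*
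$$\|G(\lambda)\|\le M:=1+d^{-2}\qquad(\Re\lambda\ge0). \tag{3}$$

*Proof.* Let $\Omega=i\omega E-J$ and $\sigma=\sigma_{\min}(\Omega+R)>0$. Choose unit vectors with $(R+\Omega)x=\sigma y$ and $(R-\Omega)y=\sigma x$. Then $p=x+y$ and $q=x-y$ satisfy
$$\Omega p=-(R+\sigma I)q,\qquad \Omega q=(\sigma I-R)p.$$
Since $\Omega$ is skew-Hermitian, $\sigma\|p\|^2=p^*Rp+q^*(R+\sigma I)q$. In particular $p\neq0$, and
$$\vartheta(\omega)^2\|p\|^2\le\|Rp\|^2+\|(R+\sigma I)q\|^2\le(1+\sigma)\sigma\|p\|^2.$$
If $\sigma\le\vartheta(\omega)^2$, this gives $1/\sigma\le1+\vartheta(\omega)^{-2}$. Otherwise that bound is immediate. Lemma 3c) and the maximum principle give (3). ∎

### 2.2 Properties of the peak gain

In this subsection, $G$ is any *stable* rational matrix, meaning that it is bounded on the closed right half plane. Write $G(\lambda)=G_\infty+\int_0^\infty \mathrm e^{-\lambda t}g(t)\,dt$ and set
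$$\gamma(G)=\sup_{\|u\|=1}\Big(\|G_\infty^*u\|+\int_0^\infty\|g(t)^*u\|\,dt\Big). \tag{4}$$
For (1) we have $x=G_\infty f+g*f$, so (4) agrees with Definition 1 by duality. The following facts are standard. Part d) is the estimate of [4, 7].

**Lemma 5.** *Let $G$ and $G_k$ be stable.*

a) *$\gamma$ is subadditive, $\gamma(XGY)\le\|X\|\|Y\|\gamma(G)$ for constant $X,Y$, and $\gamma(G(\cdot/\tau))=\gamma(G)$ for $\tau>0$.*

b) *If $G_k(\lambda)\to G(\lambda)$ for every $\lambda>0$, then $\gamma(G)\le\liminf\gamma(G_k)$.*

c) *If $\lambda_0>\dots>\lambda_m>0$ and $\|u\|=1$, then $\sum_{k=1}^m\|u^*(G(\lambda_k)-G(\lambda_{k-1}))\|\le\gamma(G)$.*

d) *If $G$ has McMillan degree at most $n$ and $h=g^*u$, then*
$$\int_0^\infty\|h\|\,dt\le2\sqrt n\Big(\int_0^\infty t\|h\|^2dt\Big)^{1/2},\qquad \gamma(G)\le(2n+1)\sup_\omega\|G(i\omega)\|.$$

*Proof.* Part a) follows from (4). So does c), because $\sum_k|\mathrm e^{-\lambda_kt}-\mathrm e^{-\lambda_{k-1}t}|\le1$.

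For b), $u^*G_k$ is the Laplace transform of a vector measure on $[0,\infty)$ of total variation at most $\gamma(G_k)$. If the lower limit is finite, take a weak-$*$ convergent subsequence along which it is attained. The limit measure has transform $u^*G$, and total variation is weak-$*$ lower semicontinuous.

For d), the Hankel operator with kernel $h(t+s)$ has rank at most $n$. Setting $s=t$ in its Schmidt expansion $h(t+s)=\sum_j\sigma_jw_j(t)\overline{v_j(s)}$ gives $\int\|h\|\le2\sum_j\sigma_j$. Now use $\sum_j\sigma_j^2=\int t\|h\|^2$ for the first bound and $\sigma_j\le\|u\|\sup_\omega\|G(i\omega)\|$ for the second. ∎

## 3 The peak gain under full perturbations

We first find the worst gain when $R\ge\varepsilon I$. We then show that a radius $d$ enforces dissipation $\varepsilon(d)$ on the fast variables, and that it enforces no more.

### 3.1 An upper bound for definite dissipation

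The following lemma bounds the Hermitian part of a sectorial matrix by its spectrum. It uses rotation by diagonal unitaries, a standard device in the study of triangular truncation [3].

**Lemma 6.** *Let $T\in\mathbb C^{n,n}$ satisfy $\Re T>0$ and $W(T)\subseteq\mathcal C_\theta$. If all eigenvalues of $T$ have real part at most $b$, then $\|\Re T\|\le \mathrm e^2\,b\,n^{2\theta/\pi}$.*

*Proof.* We may assume that $n\ge2$ and that $T$ is upper triangular. Put $\nu=2\theta/\pi$ and
$$\varphi(z)=\Big(\frac{1+z}{1-z}\Big)^{\nu}. \tag{5}$$
For a unit vector $v$, consider the polynomial $p(z)=\sum_{j\le k}\bar v_jT_{jk}v_kz^{k-j}$. It has degree less than $n$, and it satisfies $p(1)=v^*Tv$ and $\Re p(0)\le b$.

For $|z|=1$, $p(z)$ is the value of the quadratic form of $T$ at the unit vector $(v_kz^k)_k$. By convexity, $p$ maps the closed unit disc into $W(T)\subseteq\mathcal C_\theta\setminus\{0\}$. Hence $w=p^{1/\nu}$ is analytic and $\Re w\ge0$. For $|z|=r<1$, the Schwarz–Pick and Harnack inequalities give
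$$|p'(z)|=\nu|w(z)|^{\nu-1}|w'(z)|\le\frac{2\nu\,(\Re w(z))^\nu}{1-r^2}\le\varphi'(r)\,(\Re w(0))^\nu .$$
Concavity of $\ln\cos$ gives $\cos^\nu(y/\nu)\le\cos y$ for $|y|\le\theta$. Thus $(\Re w(0))^\nu\le\Re p(0)\le b$, and radial integration yields
$$|p(z)-p(0)|\le b(\varphi(r)-1).$$

Take $r=(n-1)/(n+1)$, so that $\varphi(r)=n^\nu$. From the circle of radius $r$ to the unit circle, the maximum modulus of a polynomial of degree less than $n$ grows by at most the factor $r^{-(n-1)}\le\mathrm e^2$. Therefore
$$\Re p(1)\le b+\mathrm e^2b(n^\nu-1)\le \mathrm e^2bn^\nu .\qquad ∎$$

**Theorem 7.** *Let $E\ge0$, $\Re A\ge\varepsilon I>0$ and $W(A)\subseteq\mathcal C_\theta$, where both matrices have order $n$. Then*
$$\gamma\big((\lambda E+A)^{-1}\big)\le\frac{\mathrm e}{\varepsilon}\,n^{1/2+\theta/\pi}.$$
*In particular, if $R\ge\varepsilon I$ and $\|J\|\le1$, then $\gamma(E,J,R)\le \mathrm e\,\varepsilon^{-1}n^{a(\varepsilon)}$ for every $E\ge0$.*

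*Proof.* The system is robustly asymptotically stable by Lemma 3a). By Lemma 5b), applied to $E+\tau I$, we may assume $E>0$. Then $g(t)=\mathrm e^{-tE^{-1}A}E^{-1}$. Replacing $A$ by $A^*$ preserves the hypotheses and replaces $g$ by $g^*$. It therefore suffices to bound $\int\|x\|$ for $x=gu$ with $\|u\|=1$.

Let $X=\int_0^\infty g^*Eg\,dt>0$. Since $\frac{d}{dt}x^*Ex\le-2\varepsilon\|x\|^2$, integration by parts gives
$$2\varepsilon\int_0^\infty t\|x\|^2dt\le\int_0^\infty x^*Ex\,dt\le\|X\|. \tag{6}$$

We have $\dot gE=-gA$ and $g(0)E=I$. Integrating the derivative of $(gE)^*E(gE)$ gives
$$A^*XE+EXA=E.$$
If $XAv=\lambda v$, this identity implies $2\Re\lambda\;v^*Ev=v^*Ev$. So every eigenvalue of $XA$ has real part $1/2$, whatever $E$ is.

The similar matrix $T=X^{1/2}AX^{1/2}$ satisfies $W(T)\subseteq\mathcal C_\theta$ and $\Re T\ge\varepsilon X$. Lemma 6 gives $\|X\|\le\mathrm e^2n^{2\theta/\pi}/(2\varepsilon)$. Insert this in (6) and apply Lemma 5d). For the last assertion, take $\theta=\pi/2-\arctan\varepsilon$. ∎

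### 3.2 A lower bound for definite dissipation

**Theorem 8.** *Let $0<\varepsilon\le1$ and $m\ge1$. There are real matrices $E_1,J_1$ of order $2m$, with $E_1$ diagonal, $0<E_1\le I$, and $J_1$ skew-symmetric and orthogonal, such that*
$$\gamma(E_1,J_1,\varepsilon I)>\frac{2}{3\varepsilon}\,m^{a(\varepsilon)}.$$

*Proof.* **Step 1: the skew-symmetric part.** Let $\theta=\pi/2-\arctan\varepsilon$ and $\nu=2\theta/\pi$, and let $\varphi=\sum_j\varphi_jz^j$ be as in (5). Let $Z$ be the upper shift matrix of order $m$ and put
$$T=\varphi(-Z)=\varphi(Z)^{-1}.$$
This matrix is real and unit upper triangular. For $r<1$,
$$v^*\varphi(-rZ)v=\frac1{2\pi}\int_0^{2\pi}\varphi(-r\mathrm e^{it})\Big|\sum_kv_k\mathrm e^{-ikt}\Big|^2dt\in\mathcal C_\theta .$$
Letting $r\to1$ gives $\pm\Im T\le\varepsilon^{-1}\Re T$. A null vector of $\Re T$ would thus be a null vector of $T$, so $\Re T>0$.

Write $\Re T=U^TU$ with $U$ real and upper triangular. Then
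$$A_0:=\varepsilon\,U^{-T}TU^{-1}=\varepsilon I-J_0,\qquad J_0^T=-J_0,\quad\|J_0\|\le1 .$$

**Step 2: separated time scales.** Let $E_0=\operatorname{diag}(\beta,\beta^2,\dots,\beta^m)$ and $\lambda_k=\beta^{-k-1/2}$ for $0\le k\le m$. As $\beta\to\infty$, the first $k$ diagonal entries of $\lambda_kE_0$ tend to zero and the others tend to infinity.

By the Schur complement formula, $(\lambda_kE_0+A_0)^{-1}$ tends to the inverse of the leading $k\times k$ block of $A_0$, padded with zeros. Call this limit $Q_k$. Triangularity of $T$ and $U$ gives
$$Q_k=\varepsilon^{-1}UT^{-1}\operatorname{diag}(I_k,0)\,U^T,\qquad Q_k-Q_{k-1}=\varepsilon^{-1}(UT^{-1}e_k)(Ue_k)^T,$$
and $\|Ue_k\|^2=T_{kk}=1$. Let $\mathbf 1$ be the vector of ones. Lemma 5c), with $u$ parallel to $UT^{-1}\mathbf 1$, yields
$$\liminf_{\beta\to\infty}\gamma(E_0,J_0,\varepsilon I)\ge\varepsilon^{-1}\|UT^{-1}\mathbf 1\|
=\varepsilon^{-1}\big(\mathbf 1^TT^{-1}\mathbf 1\big)^{1/2}. \tag{7}$$

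**Step 3: evaluation.** The number $\mathbf 1^TT^{-1}\mathbf 1=\sum_{j<m}(m-j)\varphi_j$ is the coefficient of $z^{m-1}$ in
$$\frac{\varphi(z)}{(1-z)^2}=\frac{(1+z)^\nu}{1-z}\,(1-z)^{-1-\nu}.$$
From the linear term on, the coefficients of $(1+z)^\nu$ alternate in sign and decrease in modulus. Hence every coefficient of $(1+z)^\nu/(1-z)$ is at least one. Comparison with $(1-z)^{-2-\nu}$ and Bernoulli's inequality give
$$\mathbf 1^TT^{-1}\mathbf 1\ge\prod_{j=1}^{m-1}\frac{j+1+\nu}{j}
=m\prod_{j=1}^{m-1}\Big(1+\frac\nu{j+1}\Big)\ge m\Big(\frac{m+1}2\Big)^\nu\ge\frac{m^{1+\nu}}2 .$$
Since $(1+\nu)/2=a(\varepsilon)$ and $1/\sqrt2>2/3$, we can fix $\beta$ so that
$$\gamma(E_0,J_0,\varepsilon I)>\frac2{3\varepsilon}\,m^{a(\varepsilon)}. \tag{8}$$

**Step 4: dilation.** Put $D=(I+J_0^2)^{1/2}$ and
$$J_1=\begin{bmatrix}J_0&D\\-D&-J_0\end{bmatrix},\qquad E_1=\begin{bmatrix}E_0&0\\0&\beta' I\end{bmatrix}.$$
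Then $J_1^T=-J_1$ and $J_1^2=-I$. As $\beta'\to\infty$, the leading block of $(\lambda E_1+\varepsilon I-J_1)^{-1}$ tends to $(\lambda E_0+A_0)^{-1}$. By Lemma 5a) and b), the strict bound (8) carries over for large $\beta'$. Finally, scale $E_1$ to have norm one, which does not change the gain. ∎

### 3.3 The dissipation enforced by the radius

A positive radius allows $R$ to be singular. It does, however, force $R+\mu E$ to be definite for large $\mu$.

**Lemma 9.** *If (1) is normalized and $d^{\mathcal S_i}_{inst}(E,J,R)\ge d$, then*
$$R+\mu E\ge\big(\varepsilon(d)-25/\mu\big)I\qquad\text{for all }\mu>0.$$

*Proof.* Put $k=\sqrt{1-d^2}$ and $\psi(r)=\min\{3,(r^2+k^2)^{-1}\}$ for $0\le r\le1$. Then $|\psi-1|\le2$. We claim that, for some $L\ge1/2$,
$$\chi(r):=(r^2+k^2)\psi(r)^2-2\psi(r)+1\le L\,(r-\varepsilon(d)). \tag{9}$$

*Case 1: $d\le1/\sqrt2$.* Here $\psi=(r^2+k^2)^{-1}$, and
$$\chi(r)=\frac1{k^2}\Big(\frac{r^2}{r^2+k^2}-d^2\Big)\le\frac{r-2kd^2}{2k^3}.$$

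*Case 2: $d\ge1/\sqrt2$.* Take $L=2d$. Where $\psi=3$, we have $\chi\le-2\le2d(r-d)$. Elsewhere,
$$2d(r-d)-\chi(r)=\frac{(r-d)^2\,\big(2d(r+d)-1\big)}{r^2+k^2}\ge0 .$$
This proves (9).

Let $\|x\|=1$ and $y=\psi(R)x$. Since $\|E\|\le1$ and $\|y-x\|\le2$, we have $\|Ey\|^2\le\|y-x\|^2+5\|Ex\|$. Lemma 3b) now gives
$$0\le\|Ry\|^2+\|Ey\|^2-d^2\|y\|^2\le x^*\chi(R)x+5\|Ex\| .$$
By (9), $x^*Rx\ge\varepsilon(d)-10\|Ex\|$. Add $\mu\,x^*Ex\ge\mu\|Ex\|^2$ and complete the square. ∎

To show that $\varepsilon(d)$ cannot be increased, we embed the system of Theorem 8 in a larger one. Let $0<\rho\le1$, $0<\delta<1$ and $\kappa=\sqrt{1-\delta^2}$. Take $E_1,J_1$ from Theorem 8 with $\varepsilon=\rho\delta^2$. For $0\le\tau\le1$, define the normalized real system of order $6m$
$$E_\tau=\begin{bmatrix}\tau E_1&0&0\\0&I&0\\0&0&\tau I\end{bmatrix},\quad
J=\begin{bmatrix}J_1&0&0\\0&0&I\\0&-I&0\end{bmatrix},\quad
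R=\begin{bmatrix}\rho\delta^2I&\rho\delta\kappa I&0\\ \rho\delta\kappa I&\rho\kappa^2I&0\\0&0&I\end{bmatrix}. \tag{10}$$

**Lemma 10.** *The system (10) is robustly asymptotically stable and has the following properties.*

a) *For all small $\tau>0$, its gain exceeds $\frac2{3\varepsilon}m^{a(\varepsilon)}$, where $\varepsilon=\rho\delta^2$.*

b) *If $0<d<1/\sqrt2$, $\rho^2=1-d^2$ and $\delta^2=2d^2$, then $\varepsilon=\varepsilon(d)$ and $d^{\mathcal S_i}_{inst}(E_\tau,J,R)\ge d-\tau$.*

*Proof.* If $Rx=0$, then $x_3=0$ and $\delta x_1+\kappa x_2=0$. The last two block rows of $(isE_\tau-cJ)x=0$ then give $x_2=0$, so $x=0$. Stability follows from Lemma 3a).

a) As $\tau\to0$, the leading block of $G(\lambda/\tau)$ tends to $(\lambda E_1+\varepsilon I-J_1)^{-1}$ for every $\lambda>0$. Apply Lemma 5a) and b).

b) By Lemma 3b), it suffices to show that $\ell\ge d$ at $\tau=0$. This means that the form
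$$\rho^2\|\delta x_1+\kappa x_2\|^2+\|x_3\|^2+c^2\|x_1\|^2+\|isx_2-cx_3\|^2+c^2\|x_2\|^2-d^2\|x\|^2$$
is nonnegative whenever $s^2+c^2=1$. Minimizing over $x_3$ leaves a form in $(x_1,x_2)$ with coefficient matrix
$$\begin{bmatrix}p+c^2&\sqrt{pq}\\ \sqrt{pq}&q-\dfrac{s^2c^2}{1-d^2+c^2}\end{bmatrix},\qquad p=d^2(1-2d^2),\quad q=2(1-d^2)^2 .$$
Here $0<p\le1/8$ and $q\ge1/2$. The first diagonal entry is positive, and the determinant is
$$c^2\Big(q-\frac{s^2(p+c^2)}{1-d^2+c^2}\Big)\ge c^2\Big(\frac12-\frac{(1-c^2)(\frac18+c^2)}{\frac12+c^2}\Big)
=c^2\,\frac{c^4-\frac38c^2+\frac18}{\frac12+c^2}\ge0 .\qquad ∎$$

### 3.4 The worst gain for a given radius

**Theorem 11.** *For all $n\ge6$ and $0<d\le1$, with $\alpha(d)$ as in (2),*
$$\frac1{33}\,\frac{n^{\alpha(d)}}{d^2}\ \le\ \Gamma^{\mathcal S_i(E,J,R)}(n,d)\ \le\ 180\,\frac{n^{\alpha(d)}}{d^2}.$$
*The lower bound remains valid if the supremum is restricted to real systems with diagonal $E>0$ and orthogonal $J$.*

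*Proof.* **Lower bound.** Let $m=\lfloor n/6\rfloor\ge n/11$. If $d\ge1/\sqrt2$, use the system $(E_1,J_1,dI)$ of Theorem 8. Its radius is at least $d$ by Lemma 3b).

If $d<1/\sqrt2$, apply Lemma 10 with $d'\in(d,1/\sqrt2)$ in place of $d$ and with small $\tau\le d'-d$, and then let $d'\downarrow d$. In both cases,
$$\Gamma^{\mathcal S_i(E,J,R)}(n,d)\ge\frac{2\,m^{\alpha(d)}}{3\,\varepsilon(d)}\ge\frac{n^{\alpha(d)}}{33\,d^2}.$$

**Upper bound.** The bound increases with $n$, so it suffices to prove it for systems of order exactly $n$, for every $n\ge1$. Write $\varepsilon=\varepsilon(d)$ and $\alpha=\alpha(d)$. The constant in (3) satisfies $2\le M\le2/d^2$.

*Case 1: $\varepsilon\ln n\le2$.* Then $n^{1-\alpha}\le\mathrm e^{2/\pi}<2$. Lemma 5d) gives $\gamma\le3nM\le12d^{-2}n^\alpha$.

*Case 2: $\varepsilon\ln n>2$.* Put $\mu=25\ln n$ and split
$$G(\lambda)=G(\lambda+\mu)+H(\lambda),\qquad H(\lambda)=\mu\,G(\lambda)EG(\lambda+\mu).$$
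The first term is the transfer function of $(E,J,R+\mu E)$. By Lemma 9, $R+\mu E\ge\varepsilon' I$ with $\varepsilon'=\varepsilon-1/\ln n\ge\varepsilon/2$. Moreover, $a(\varepsilon')\le\alpha+1/(\pi\ln n)$. Theorem 7 therefore gives
$$\gamma(G(\cdot+\mu))\le2\mathrm e^{1+1/\pi}\varepsilon^{-1}n^\alpha\le8d^{-2}n^\alpha. \tag{11}$$

For the second term, put $\sigma=1/(2M)$. By (3) and a Neumann series, $\|G(\lambda)\|\le2M$ for $\Re\lambda\ge-\sigma$. The identity $zEG(z)=I-AG(z)$ gives $\|EG(z)\|\le3M/|z|$ for $\Re z>0$. Hence
$$\|H(\lambda)\|\le\frac{6M^2\mu}{|\lambda+\mu|}\qquad(\Re\lambda\ge-\sigma).$$
Let $h$ be the inverse Laplace transform of $H$. Plancherel's theorem on the line $\Re\lambda=-\sigma$ gives, for unit $u$,
$$\int_0^\infty\mathrm e^{2\sigma t}\|h(t)^*u\|^2dt\le\frac{36M^4\mu^2}{2(\mu-\sigma)}\le36M^4\mu .$$
By Cauchy–Schwarz, $\gamma(H)\le6M^{5/2}\sqrt\mu$. In the present case $M\le2/d^2\le4/\varepsilon\le2\ln n$, so
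$$\gamma(H)\le170\,d^{-2}\ln^2n\le170\,d^{-2}n^{3/4}\le170\,d^{-2}n^\alpha .$$
Adding (11) gives the upper bound. ∎

The same law governs the length of unforced trajectories.

**Corollary 12.** *Let $n\ge6$ and $0<d\le1$, and consider the systems in the definition of $\Gamma^{\mathcal S_i(E,J,R)}(n,d)$. The supremum of $\int_0^\infty\|\dot x\|\,dt$ over their solutions with $f=0$ and $\|x(0)\|=1$ lies between $\frac1{66}d^{-2}n^{\alpha(d)}$ and $360\,d^{-2}n^{\alpha(d)}$.*

*Proof.* The Laplace transform gives $\dot x=-gAx(0)$. The adjoint system $(E,-J,R)$ has the same radius and has impulse response $g^*$. Since $\|A\|\le2$, the upper bound follows from (4) and Theorem 11.

The systems used for the lower bound have $E>0$ and orthogonal $J$. Thus $\vartheta(0)\ge1$, and $\|A^{-1}\|\le2$ by Lemma 4. In the adjoint system, the initial value $A^{-*}u$ gives $\dot x=-g^*u$, and its norm is at most $2$ for unit $u$. Now use (4). ∎

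This settles the case of full perturbations. We next consider the three smaller perturbation sets.

## 4 The peak gain under partial and semidefinite perturbations

Lemma 9 used perturbations of $E$. Without them the growth is still sublinear, but the exponent is larger.

**Theorem 13.** *For $n\ge6$ and $0<d\le1/2$,*
$$\frac{2}{33\,d^2}\;n^{1-\frac1\pi\arctan d^2}\ \le\ \Gamma^{\mathcal S_i(J,R)}(n,d)\ \le\ \frac{140}{d^6}\;n^{1-\frac1\pi\arcsin\frac{d^2}{(1+d)^2}} .$$

*Proof.* **Lower bound.** Use (10) with $m=\lfloor n/6\rfloor$, $\rho=1$ and $d<\delta<3/5$. For a unit vector $x$, put
$$q=\|Rx\|^2+\|(i\omega E_\tau-J)x\|^2.$$
If $|\omega|\le\tau^{-1/2}$, the first block row gives
$$q\ge\|\delta x_1+\kappa x_2\|^2+\|x_3\|^2+(1-\sqrt\tau)^2\|x_1\|^2\ge(1-\sqrt\tau)^2(1-\delta).$$
If $|\omega|\ge\tau^{-1/2}$ and $q\le1$, the second block row gives $\|x_2\|\le2\sqrt\tau$. Then $q\ge\|Rx\|^2\ge\delta^2-O(\sqrt\tau)$, uniformly in $x$ and $\omega$.

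Since $1-\delta>\delta^2>d^2$, Lemma 3c) shows that the radius is at least $d$ for small $\tau$. Apply Lemma 10a) and let $\delta\downarrow d$.

**Upper bound.** On the imaginary axis, $GRG^*=\Re G$, so $\|GR\|\le\sqrt M$. Hence
$$\|I-G(i\omega)A\|\le1+M+\sqrt M<K:=(1+1/d)^2. \tag{12}$$

If $E=0$, the gain is at most $M$. Otherwise, let $F$ be the restriction of $A^{-1}E$ to its range $\mathcal V$. Since the index is at most one, $\mathbb C^n=\mathcal V\oplus\ker E$. The eigenvalues of $F$ have positive real part. The matrix $G(0)-G_\infty$ maps into $\mathcal V$, and
$$G(\lambda)=G_\infty+(I+\lambda F)^{-1}\big(G(0)-G_\infty\big). \tag{13}$$
Moreover, $F(\lambda^{-1}I+F)^{-1}$ is the restriction of $I-G(\lambda)A$ to $\mathcal V$.

We use the strict bounded real lemma [5] in the following form. If the eigenvalues of $F$ have positive real part and $\sup_\omega\|C(i\omega I+F)^{-1}\|<1$, then some $P>0$ satisfies
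$$P^2+C^*C<F^*P+PF.$$
By (12), this applies with $C=F/K$. For $A_1=PF^{-1}$, the inequality becomes
$$(A_1-I)^*(A_1-I)<(1-K^{-2})I .$$
Thus $\|A_1\|\le2$, $\Re A_1\ge I/(2K^2)$, and $W(A_1)\subseteq\mathcal C_\theta$ with $\theta=\arccos(1/K)$.

Since $(I+\lambda F)^{-1}=(\lambda P+A_1)^{-1}A_1$, equation (13) and Theorem 7 give
$$\gamma(G)\le M+8\mathrm eMK^2\,n^{1-\frac1\pi\arcsin(1/K)} .$$
Finally, $M\le\frac54d^{-2}$ and $K\le\frac94d^{-2}$. ∎

**Remark 14.** As $d\to0$, both exponents in Theorem 13 are $1-d^2/\pi+O(d^3)$, whereas $\alpha(d)=1-2d^2/\pi+O(d^4)$. To leading order, robustness against perturbations of $E$ doubles the improvement over the classical exponent $1$.

The radii defined by negative semidefinite perturbations behave differently. They can be arbitrarily close to $1$ while the gain is arbitrarily large at a fixed order.

**Theorem 15.** *For $n\ge6$ and $0<d<1$,*
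$$\Gamma^{\mathcal S_d(E,J,R)}(n,d)=\Gamma^{\mathcal S_d(J,R)}(n,d)=\infty .$$

*Proof.* Use (10) with $m=1$, $\rho=1$, and $\delta$ so small that $\kappa>d$. Then $R$ is an orthogonal projector. Suppose that a perturbation in $\mathcal S_d(E_\tau,J,R)$ of size at most $d$ produces a system $(\tilde E,\tilde J,\tilde R)$ that is not robustly asymptotically stable.

From $0\le\tilde R\le R$ and $\|\tilde R-R\|<1$ we get $\ker\tilde R=\ker R$. Lemma 3a) therefore gives
$$is\tilde Ex=c\tilde Jx,\qquad x=(\kappa y,-\delta y,0),\quad\|y\|=1,\quad s^2+c^2=1 .$$
Since $\tilde E^2\le\tilde E\le E_\tau$, the first block row and the first block column of $\tilde E$ have norm at most $\sqrt\tau$. Its middle diagonal block is at least $(1-d)I$. The first two block rows of the equation thus yield
$$|c|\,(\kappa-d)\le\sqrt\tau,\qquad |s|\,\big(\delta(1-d)-\sqrt\tau\big)\le|c| .$$
For small $\tau$, this contradicts $s^2+c^2=1$.

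Hence both $\mathcal S_d$ radii are at least $d$ for small $\tau>0$. By Lemma 10a), the gain then exceeds $2/(3\delta^2)$, and $\delta$ can be arbitrarily small. ∎

Table 1 collects the results for the four sets.

| $\mathbb S$ | Range of $d$ | $\Gamma^{\mathbb S}(n,d)$ | Result |
|---|---|---|---|
| $\mathcal S_i(E,J,R)$ | $(0,1]$ | $d^{-2}n^{\alpha(d)}$ up to absolute constants | Theorem 11 |
| $\mathcal S_i(J,R)$ | $(0,1/2]$ | upper and lower exponents $1-d^2/\pi+O(d^3)$ | Theorem 13 |
| $\mathcal S_d(E,J,R)$, $\mathcal S_d(J,R)$ | $(0,1)$ | $\infty$ | Theorem 15 |

*Table 1: The worst peak gain of normalized systems, for $n\ge6$.*

## 5 An example

**Example 16.** Let $J_0$ and $E_0$ be the matrices from Steps 1 to 3 of the proof of Theorem 8, with $\varepsilon=1$ and $m=n$. Consider the algebraic system $(0,J_0,I)$. Its gain is at most $1$, and its radius under full perturbations has the largest possible value, $1$.

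Every principal submatrix of $J_0-I$ has smallest singular value at least $1$. So the principal submatrix condition of [1, Theorem 12] holds with a margin that is independent of $n$.

Now add the parasitic term $\Delta_E=\tau E_0$. The perturbed system is robustly asymptotically stable, and its radius is still at least $1$. Nevertheless, for every $\tau>0$, however small, (8), Lemma 5a) and Theorem 7 give
$$\tfrac23\,n^{3/4}<\gamma(\tau E_0,J_0,I)\le\mathrm e\,n^{3/4}.$$
Step 2 of the proof of Theorem 8 shows the cause. The inverses of the leading principal submatrices are uniformly bounded, but the gain dominates the sum of their increments in any fixed output direction.

Table 2 lists the exponent (2) for several radii.

| $d$ | $0.1$ | $0.25$ | $0.5$ | $1/\sqrt2$ | $1$ |
|---|---|---|---|---|---|
| $\alpha(d)$ | $0.994$ | $0.962$ | $0.870$ | $0.804$ | $0.750$ |

*Table 2: The sharp exponent under full perturbations, rounded to three decimals.*

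## 6 Conclusions

For normalized dHDAE systems, a radius $d$ under full structure-preserving perturbations bounds the peak gain by $180\,d^{-2}n^{\alpha(d)}$. For $n\ge6$, no bound in terms of $n$ and $d$ can improve this by more than an absolute factor. A lower bound $d<1$ on the radii defined by negative semidefinite perturbations gives no bound on the gain.

Two questions remain open. When $E$ is not perturbed, the exponent is determined only up to $O(d^3)$. Also, the extremal systems have widely separated time constants, and we have not determined the worst gain when the condition number of $E$ on its range is prescribed as well.
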